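\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{frontmatter}
\title{Billiard Walk without convexity: mixing from every point in $\widetilde O(n^{3/2})$ reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gryazina and Polyak showed that Billiard Walk tends to the uniform distribution, but gave no rate. We obtain rates that allow a nonconvex region, an arbitrary starting point and a fixed limit on the number of reflections per step. Suppose a region in $\mathbb{R}^n$ is touched from both sides by unit balls at each boundary point and has a bounded logarithmic Sobolev constant. With a suitable law for the trajectory length, the walk then produces an almost uniform sample after $\widetilde O(n^{3/2})$ reflections. No choice of the law or of the limit improves the exponent $3/2$.
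\end{abstract}
\end{frontmatter}

\section{Introduction}

In high dimension, uniform samples in a bounded region $Q\subset\mathbb{R}^n$ are usually obtained from a Markov chain. The standard example is Hit-and-Run (HR) \cite{Smith}. If $Q$ is convex and contains a unit ball, its relaxation time is $O(n^2C_P)$, where $C_P$ is the Poincar\'e constant of $Q$ \cite{KV}. Less is known without convexity. HR has been analyzed for smooth images of convex sets \cite{AY}. The general result of Vempala and Wibisono \cite{VW} takes $\widetilde O(Mn^3C_P)$ membership queries for sets with bounded volume growth constants. It needs a warm start, that is, an initial density at most $M$ times the uniform one.

Gryazina and Polyak \cite{GP} introduced Billiard Walk (BW). It follows a billiard trajectory of random length and abandons the trajectory if more than $R$ reflections are needed. Their Theorems 1 and 2 state convergence from any starting point, for convex sets and for sets in which any two points are joined by a broken line with a bounded number of links. Convergence bounds for related walks in convex sets appear in \cite{CPC,CFPT}. Eberle and L\"orler \cite{EL} found the optimal order of the relaxation time for continuous-time billiards with refreshed velocities in convex domains. Liu, Peng, Stepin and Tang \cite{LPST} turned their estimate into a sampler for convex bodies, with a bound on the expected cost from a warm start. Du, Feng and Zhu \cite{DFZ} obtained rates for reflected Langevin dynamics, including nonconvex domains. The relaxation estimates in these last three papers concern processes that may reflect any number of times.

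Here we treat nonconvexity, the limit $R$ and the arbitrary start together. The results are as follows.
\begin{itemize}
\item BW converges in total variation from every point of every bounded connected region with piecewise smooth boundary. No condition on broken lines is needed (Theorem 1).
\item For $R=\infty$, its transition operator is bounded on both sides by explicit functions of the Neumann Laplacian. Nonconvexity enters through one parameter (Theorem 2).
\item The main result, Theorem 3, gives a spectral gap and a mixing time from every point for finite $R$, in smooth regions touched from both sides by balls of radius $r$. The total cost is
$\widetilde O\bigl(n^{3/2}(1+C_{LS}/r^2)\log(1/\varepsilon)\bigr)$
reflections \emph{on every run}, where $C_{LS}$ is the logarithmic Sobolev constant. For this bound the length is drawn from a mixture of $O(\log n)$ exponential laws. With the single exponential law of \cite{GP} we get $n^{5/3}$ in place of $n^{3/2}$.
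\item The order $n^{3/2}C_{LS}/r^2$ is optimal for BW up to logarithms, whatever the law of the length and the value of $R$ (Theorem 4).
\end{itemize}

Our test functions come from the theory of hypocoercivity \cite{DMS,EL}. As in \cite{DFZ}, the boundary term of Reilly's formula is absorbed by a trace inequality. The new part is the treatment of the limit $R$. We average a function along each trajectory over a window that shrinks where reflections accumulate, and we show that short windows occur only near many almost tangential reflections.

Section 2 describes the algorithm and proves the upper bounds. Section 3 deals with the parameters and the cost. Section 4 considers particular sets, the last of which gives the lower bound.

\section{Algorithm}

Throughout, $Q\subset\mathbb{R}^n$, $n\ge2$, is bounded, open and connected, $D$ is its diameter, and $\lambda$ is the uniform distribution on it. The boundary is \emph{piecewise smooth}: it has finite $(n-1)$-dimensional measure, and off a closed subset of measure zero, $Q$ is locally one side of a $C^\infty$ hypersurface. We call $Q$ \emph{smooth} if this subset is empty. The outer unit normal is $\nu$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

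The parameters are $\tau>0$, $R\in\{1,2,\dots,\infty\}$ and an integer $J\ge0$.

\medskip
{\bf Billiard Walk.}
\begin{enumerate}
\item Start from $x^0\in Q$ and set $i=0$.
\item Draw $j$ uniformly from $\{0,\dots,J\}$, and draw $\ell$ from the exponential law with mean $\tau_j=2^{-j}\tau$.
\item Draw a uniform unit vector $v$. Move from $x^i$ with velocity $v$ for time $\ell$, replacing $v$ by $v-2(v,\nu)\nu$ at the boundary.
\item If the path meets a nonsmooth point, is tangent to the boundary, or needs more than $R$ (or infinitely many) reflections, put $x^{i+1}=x^i$. Otherwise $x^{i+1}$ is its end-point.
\item Increase $i$ by one and return to step 2.
\end{enumerate}

The walk of \cite{GP} is the case $J=0$. We use the usual convention that a failed step stays in place. (The arXiv version of \cite{GP} redraws the direction and keeps $\ell$, which cannot terminate if $\ell>(R+1)D$.) A call of the \emph{Boundary Oracle} (BO) returns the first boundary point on a ray together with the normal there. One step takes at most $R+1$ calls.

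Let $\Pb_N(S|x)$ be the probability that $x^N\in S$ given $x^0=x$, and put
$$e_N(x)=\sup_S|\Pb_N(S|x)-\lambda(S)|.$$
The transition operator is $P$. The density of $\ell$ is the decreasing function
$$p(s)=\frac1{J+1}\sum_{j=0}^J\tau_j^{-1}e^{-s/\tau_j}.$$

\subsection{Convergence}

We use standard facts on billiards \cite[Ch.~6]{CFS}. Let $X_0\sim\lambda$ and let $V_0$ be an independent uniform unit vector. Almost surely the trajectory $(X_s,V_s)$ is defined for all real $s$, and its reflections are transversal and locally finite. The process is stationary and invariant under time reversal. For $\varphi\ge0$, summation over the reflection times $t$ in an interval of length $h$ gives
\begin{equation}\label{flux}
\E\sum_t\varphi(X_t,V_{t+})=\frac{h}{\Vol(Q)}\int_{\partial Q}\E_v\bigl[\varphi(x,v)(v,\nu)_-\bigr]\,dS,
\end{equation}
where $\E_v$ is the average over the unit sphere. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of $\lambda$ or of the law of $(X_0,V_0)$. For a function $F(x,v)$ we write $F_s=F(X_s,V_s)$, and $F'$ is its derivative along the trajectory.

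For $f\in L^2(\lambda)$ put $F(x,v)=f(x)$. Reversing a path preserves its number of reflections. Hence $P$ is self-adjoint, and
\begin{equation}\label{form}
\cE(f):=\langle f,(I-P)f\rangle=\frac12\int_0^\infty p(s)\,\E\bigl[(F_s-F_0)^2;\ \mathcal N_s\le R\bigr]ds,
\end{equation}
where $\mathcal N_s$ counts the reflections between times $0$ and $s$. By Stone's theorem $F_s=e^{is\Omega}F$ with $\Omega$ self-adjoint. For $R=\infty$ this gives
\begin{equation}\label{stone}
\cE(f)=\frac1{J+1}\sum_{j=0}^J\Bigl\langle F,\frac{\tau_j^2\Omega^2}{1+\tau_j^2\Omega^2}F\Bigr\rangle\le\|f\|^2 .
\end{equation}
The form (\ref{form}) increases with $R$, so $0\preceq P\preceq I$ for every $R$.

\begin{theorem}
For all $\tau$, $R$, $J$ and every $x\in Q$ we have $e_N(x)\to0$.
\end{theorem}

\textit{Proof.} If $\cE(f)=0$, then paths without reflections show that $f$ is a.e.\ constant on each ball in $Q$, and hence on $Q$. By the spectral theorem, $P^Nf\to\int f\,d\lambda$ in $L^2$ for every $f\in L^2$. Since $L^2$ is dense in $L^1$, the walk converges in total variation from any absolutely continuous law.

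Next we show that a successful step from a fixed $x$ has an absolutely continuous law. The pairs $(s,v)$ giving a successful path with end-point in $Q$ form an open set, on which $X_s$ and $V_s$ are smooth. Put $Y=\partial_vX_s$ and $Z=\partial_vV_s$. The jumps of the velocity are normal to $\partial Q$, so the first variation of the length gives $V_s^TY=0$. Thus $Y$ and $Z$ may be viewed as square matrices with values in $V_s^\perp$. Differentiating $V_s^TY=0$ in $v$ shows that $Z^TY$ is symmetric. The flow is locally invertible, so $Y$ and $Z$ have no common kernel. Therefore
$$(Y+iZ)^*(Y+iZ)=Y^TY+Z^TZ\succ0,$$
and $h\mapsto\det(Y+hZ)$ is a nonzero polynomial. Along a straight part of the path, this polynomial is the Jacobian of $(s,v)\mapsto X_s$ at time $s+h$. So the Jacobian vanishes only on a null set, which proves the claim.

Let $h_x$ be the probability of failure at $x$. Short steps succeed, so $h_x<1$. Since $\lambda$ is stationary, $P$ preserves absolute continuity. Thus the law of $x^k$ is $h_x^k\delta_x$ plus an absolutely continuous measure. It follows that $\limsup_Ne_N(x)\le h_x^k$ for every $k$. $\Box$

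\subsection{Unlimited number of reflections}

Let $L=-\Delta$ with Neumann conditions, that is, the operator of the form $\|\nabla g\|^2$ on $H^1(Q)$. The constants $C_P\le C_{LS}$ are the smallest ones in
$$\mathrm{Var}_\lambda\, g\le C_P\|\nabla g\|^2,\qquad \mathrm{Ent}_\lambda\, g^2\le2C_{LS}\|\nabla g\|^2 .$$
The relaxation time $\Trel$ is the inverse of the spectral gap of $P$.

For a smooth set, let $\kappa(x)$ be the smallest principal curvature of the boundary, positive for a ball. For $K\ge0$ consider the inequality
\begin{equation}\label{K}
-\int_{\partial Q}\kappa\varphi^2dS\le\int_Q\Bigl(\frac12|\nabla\varphi|^2+K\varphi^2\Bigr)dx,\qquad\varphi\in H^1(Q).
\end{equation}
We say that $Q$ has \emph{concavity at most $K$} if it is the union of a nondecreasing sequence of smooth open sets, each satisfying (\ref{K}). The sequence may be constant. Every convex set has concavity $0$. By the divergence theorem applied to $\varphi^2W$, inequality (\ref{K}) holds whenever a Lipschitz vector field $W$ satisfies
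\begin{equation}\label{W}
(W,\nu)\ge-\kappa\ \text{ on }\partial Q,\qquad \dv W+2|W|^2\le K\ \text{ in }Q .
\end{equation}

\begin{lemma}
Let $Q$ have concavity at most $K$. Let $g$ lie in the domain of $L$, and put $\Phi(x,v)=(v,\nabla g(x))$. Then $g(X_s)$ and $\Phi_s$ are almost surely locally absolutely continuous in $s$, and $\Phi'=(v,\nabla^2g\,v)$. Moreover,
\begin{gather}
\langle F,\Phi'\rangle=-\frac1n\langle f,Lg\rangle,\qquad\|\Phi\|^2=\frac1n\|\nabla g\|^2,\label{mom1}\\
\|\nabla^2g\|^2\le n^2\|\Phi'\|^2\le5\|Lg\|^2+4K\|\nabla g\|^2,\label{mom2}
\end{gather}
where matrices carry the Frobenius norm.
\end{lemma}

\textit{Proof.} First let $Q$ be smooth and satisfy (\ref{K}). Reilly's formula \cite[Lemma 1]{EL} for a function with zero normal derivative reads
$$\int_Q|\nabla^2g|^2=\int_Q(\Delta g)^2-\int_{\partial Q}\mathrm{II}(\nabla g,\nabla g),$$
where $\mathrm{II}\succeq\kappa I$ is the second fundamental form. Applying (\ref{K}) to each $\partial_ig$, we obtain
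\begin{equation}\label{reilly}
\|\nabla^2g\|^2\le2\|Lg\|^2+2K\|\nabla g\|^2 .
\end{equation}

In general, let $Q_k\uparrow Q$ be the smooth sets of the definition and let $u=g+Lg$. Solve $g_k-\Delta g_k=u$ in $Q_k$ with Neumann conditions, and extend $g_k,\nabla g_k,\nabla^2g_k$ by zero. They are bounded in $L^2$ by the energy estimate and (\ref{reilly}). Any weak limit solves the weak Neumann problem in $Q$, so it equals $g$. Also
$$\int(g_k^2+|\nabla g_k|^2)=\int ug_k\to\int ug=\int(g^2+|\nabla g|^2).$$
Hence $g_k$, $\nabla g_k$ and $\Delta g_k=(g_k-u)1_{Q_k}$ converge strongly. So $g\in H^2(Q)$, and (\ref{reilly}) passes to the limit.

On almost every chord, $g$ and $\nabla g$ are absolutely continuous and their limits at the ends equal their boundary traces. At a reflection $v$ jumps by a multiple of $\nu$, while $(\nabla g,\nu)=0$. Thus $\Phi_s$ has no jumps. Finally, for symmetric $M$,
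$$\E_v(v,Mv)=\frac{\operatorname{tr}M}n,\qquad \E_v(v,Mv)^2=\frac{(\operatorname{tr}M)^2+2|M|^2}{n(n+2)} .$$
Together with (\ref{reilly}), these identities give (\ref{mom1}) and (\ref{mom2}). $\Box$

We shall use the following observation twice. Let $A,B>0$, and suppose that for all $f$ and all $g$ in the domain of $L$,
\begin{equation}\label{dual}
\langle f,Lg\rangle^2\le\cE(f)\bigl(A\|Lg\|^2+B\|\nabla g\|^2\bigr).
\end{equation}
For $g=(AL+B)^{-1}f$ the bracket equals $\langle f,Lg\rangle$. Therefore
\begin{equation}\label{op}
I-P\succeq\frac{L}{AL+B},\qquad\Trel\le A+BC_P .
\end{equation}

\begin{theorem}
Assume $Q$ has concavity at most $K$, $J=0$ and $R=\infty$. Then
$$\frac{L}{5L+4K+n/\tau^2}\preceq I-P\preceq\frac{L}{L+n/\tau^2}.$$
In particular, $1+nC_P/\tau^2\le\Trel\le5+(4K+n/\tau^2)C_P$.
\end{theorem}

\textit{Proof.} By (\ref{stone}) and the Cauchy--Schwarz inequality in the spectral representation of $\Omega$,
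$$\langle F,\Phi'\rangle^2\le\cE(f)\bigl(\|\Phi'\|^2+\tau^{-2}\|\Phi\|^2\bigr).$$
By Lemma 1, this yields (\ref{dual}) with $A=5$ and $B=4K+n/\tau^2$.

For the upper bound, use $\frac{k}{1+k}|y|^2\le|y-z|^2+k|z|^2$ with $k=\tau^2\Omega^2$ in the same representation. It gives $\cE(f)\le\|f-g\|^2+\tau^2\|\nabla g\|^2/n$. Now take $g=(I+\tau^2L/n)^{-1}f$. $\Box$

\subsection{Limited number of reflections}

A smooth set $Q$ is called \emph{$r$-regular} if every boundary point is touched by a ball of radius $r$ inside $Q$ and by one outside $Q$. In this subsection $Q$ is $r$-regular and
$$a=r/\sqrt n .$$
The distance $d(x)$ to the boundary is smooth where $d<r$, and the eigenvalues of $\nabla^2d$ are at most $1/(r-d)$ in modulus \cite[Sec.~14.6]{GT}. The field $W=-(1-2d/r)_+\nabla d$ equals $\nu$ on $\partial Q$ and satisfies $|W|\le1$, $\dv W\le2n/r$. Hence
\begin{equation}\label{trace}
\frac1{\Vol(Q)}\int_{\partial Q}\varphi^2dS\le\frac{2n}r\|\varphi\|^2+2\|\varphi\|\,\|\nabla\varphi\| .
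\end{equation}
Criterion (\ref{W}) applied to $W/r$ shows that the concavity is at most $3n/r^2$.

We need two more lemmas. The first replaces the spectral argument of Theorem 2 by a local one.

\begin{lemma}
Let $\alpha(x,v)$ be bounded above and away from zero, and let $s\mapsto\alpha_s$ be $1$-Lipschitz. Put $I_\alpha=\int_{-\alpha}^{\alpha}(F_s-F_0)^2ds$. Then
$$|\langle F,\Phi'\rangle|\le\E\Bigl[\Bigl(|\Phi'|+\frac{3|\Phi|}\alpha\Bigr)\sqrt{2I_\alpha/\alpha}\Bigr].$$
\end{lemma}

\textit{Proof.} Define a stationary process by
$$\bar F_u=\int k_u(s)F_s\,ds,\qquad k_u(s)=\frac1{\alpha_u}\Bigl(1-\frac{|s-u|}{\alpha_u}\Bigr)_+ .$$
The kernel has integral one and vanishes for $|s-u|>\alpha_u$. Also $k_u\le1/\alpha_u$, $|\partial_uk_u|\le3/\alpha_u^2$ and $\int\partial_uk_u\,ds=0$. Consequently
$$|\bar F-F|\le\sqrt{2I_\alpha/\alpha},\qquad|\bar F'|\le\frac3\alpha\sqrt{2I_\alpha/\alpha},$$
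and both bounds are in $L^2$. Stationarity gives $\E(\bar F\Phi)'=0$. Hence $\langle F,\Phi'\rangle=\E[(F-\bar F)\Phi'-\bar F'\Phi]$, and the lemma follows. $\Box$

The second lemma says that for short paths one reflection is enough. We use the elementary bounds $\Pb(|v_1|\le\vartheta)\le C\sqrt n\,\vartheta$ and $\E_vv_1^4\le3/n^2$.

\begin{lemma}
There is an absolute constant $c_0\in(0,1/2]$ such that, for $b=c_0a$ and all $f\in L^2(\lambda)$,
$$\Sigma:=\int_0^b\E(F_s-F_0)^2ds\le2\int_0^b\E\bigl[(F_s-F_0)^2;\ \mathcal N_s\le1\bigr]ds .$$
\end{lemma}

\textit{Proof.} In this proof the constants $C$ do not depend on $c_0$. Put $t=b^2/n$, $g=(I+tL)^{-1}f$ and
$$\gamma=t\langle f,Lg\rangle=t^2\|Lg\|^2+t\|\nabla g\|^2=\|f-g\|^2+t\|\nabla g\|^2 .$$
Apply Lemma 2 with $\alpha\equiv b$ and Lemma 1 with $K=3n/r^2\le1/t$. We get $\gamma^2/t^2\le C(\Sigma/b)\,\gamma/t^2$, that is, $\gamma\le C\Sigma/b$.

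Suppose $s\le b$ and $\mathcal N_s\ge2$. Then $d(X_u)\le r/2$ on $[0,s]$. The function $u\mapsto|(V_u,\nabla d(X_u))|$ is continuous at reflections and $(2/r)$-Lipschitz between them. By Rolle's theorem it vanishes somewhere between two reflections. So for all $u\in[0,s]$ the state $(X_u,V_u)$ lies in
$$\mathcal Z=\{(x,v):\ d(x)\le r/2,\ |(v,\nabla d(x))|\le2b/r\}.$$
For each $x$, the directions with $(x,v)\in\mathcal Z$ have probability at most $Cc_0$. Hence
$$\E[(f-g)^2;\mathcal Z]\le Cc_0\|f-g\|^2,\qquad \E[\Phi^2;\mathcal Z]\le C\sqrt{c_0}\,\|\nabla g\|^2/n,$$
the second bound by Cauchy--Schwarz in $v$. Now write
$$F_s-F_0=(f-g)(X_s)-(f-g)(X_0)+\int_0^s\Phi_u\,du .$$
Stationarity gives
$$\E\bigl[(F_s-F_0)^2;\ \mathcal N_s\ge2\bigr]\le C\sqrt{c_0}\,\gamma\le C\sqrt{c_0}\,\Sigma/b .$$
For small $c_0$, the integral of the left side over $[0,b]$ is at most $\Sigma/2$. $\Box$

\begin{theorem}
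Assume $Q$ is $r$-regular and has concavity at most $K$ (one may always take $K=3n/r^2$). Let
$$m=\tau\sqrt n/r\ge1,\qquad R\ge m(1+\log m)^{1/3},\qquad\theta=\max\{1,2^{-J}m\}.$$
Then (\ref{op}) holds with
$$A=C(J+1)\theta,\qquad B=C(J+1)\bigl(\theta K+n/\tau^2\bigr).$$
Moreover, put $\Lambda=n\log(nD/r)$ and let $0<\varepsilon\le1/2$. Then $e_N(x)\le\varepsilon$ for every $x\in Q$ as soon as
\begin{equation}\label{N}
N\ge C\Bigl(A\Lambda+B\min\{C_P\Lambda,\ C_{LS}\log\Lambda\}+(A+BC_P)\log\frac1\varepsilon\Bigr).
\end{equation}
\end{theorem}

\textit{Proof.} Take $b=c_0\tau/m$ as in Lemma 3. For $s\le\tau$, keep in $p(s)$ only the term with the smallest $\tau_j\ge s$. Either $\tau_j<2s$ or $j=J$, so
\begin{equation}\label{p}
\frac1{s\,p(s)}\le C(J+1)\min\{\theta,\tau/s\},\qquad b\le s\le\tau .
\end{equation}

\emph{Step 1: the window.} Let $\rho(x,v)$ be the smallest $h$ such that $[-h,h]$ contains more than $R$ reflection times, with $\rho=\infty$ if $R=\infty$. It is $1$-Lipschitz along trajectories, and so is
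$$\alpha=\min\{\tau,\max\{b,\rho\}\}.$$
If $b<|s|<\alpha$, then $\mathcal N_s\le R$ and $p(\alpha)\le p(|s|)$. For $|s|\le b$ we use $p(\alpha)\le p(b)$. By (\ref{form}), stationarity and Lemma 3,
$$\E[p(\alpha)I_\alpha]\le4\cE(f)+2p(b)\Sigma\le12\,\cE(f).$$
Lemma 2, the Cauchy--Schwarz inequality and (\ref{p}) now give
\begin{equation}\label{main}
\langle F,\Phi'\rangle^2\le C(J+1)\,\cE(f)\bigl(\theta\|\Phi'\|^2+\Xi\bigr),\qquad
\Xi=\E\Bigl[\min\Bigl\{\theta,\frac\tau\alpha\Bigr\}\frac{\Phi^2}{\alpha^2}\Bigr].
\end{equation}

\emph{Step 2: short windows.} The event $\alpha=\tau$ contributes at most $\|\Phi\|^2/\tau^2$ to $\Xi$. Split its complement into the disjoint events $h/2<\alpha\le h$, where $h=2^{-k}\tau\ge b$, $k\ge0$. There are at most $C(1+\log m)$ of them.

On such an event $\rho\le h$. So $[-h,h]$ contains $R$ complete chords of the trajectory, and at least $R/2$ of them have length at most $4h/R$. Because of the inner ball, a chord leaving the boundary in direction $v$ has length at least $2r|(v,\nu)|$. Thus at least $R/2$ reflection times $t\in[-h,h]$ satisfy
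\begin{equation}\label{graze}
|(V_{t+},\nu(X_t))|\le\vartheta:=\frac{2h}{rR}.
\end{equation}
Let $S_h$ be the sum of $\Phi_t^2$ over all reflection times in $[-h,h]$ satisfying (\ref{graze}). Put $\Phi^*=\sup_{s\ne0}|\Phi_s-\Phi_0|/|s|$. Wiener's dominated ergodic theorem \cite{Kr} gives $\|\Phi^*\|\le C\|\Phi'\|$. Averaging $\Phi_0^2\le2\Phi_t^2+2h^2(\Phi^*)^2$ over these reflection times, we get on our event
$$\Phi_0^2\le\frac4RS_h+2h^2(\Phi^*)^2 .$$
Since the events are disjoint,
\begin{equation}\label{Xi}
\Xi\le\frac{\|\Phi\|^2}{\tau^2}+C\theta\|\Phi'\|^2+C\sum_h\frac{\tau}{Rh^3}\,\E S_h .
\end{equation}

On the boundary $\nabla g$ is orthogonal to $\nu$. Hence the conditional mean of $(v,\nabla g)^2$ given $(v,\nu)$ is at most $|\nabla g|^2/(n-1)$. By (\ref{flux}),
$$\E S_h\le Ch\sqrt n\,\vartheta^2\cdot\frac1{n\Vol(Q)}\int_{\partial Q}|\nabla g|^2dS .$$
By (\ref{trace}) and Lemma 1, the last factor is at most
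$$\frac3r\|\nabla g\|^2+\frac r{n^2}\|\nabla^2g\|^2\le\frac nr\bigl(3\|\Phi\|^2+a^2\|\Phi'\|^2\bigr).$$
Therefore
$$\frac{\tau}{Rh^3}\,\E S_h\le\frac{C\tau}{R^3a^3}\bigl(\|\Phi\|^2+a^2\|\Phi'\|^2\bigr)\le\frac{Cm^3}{R^3}\Bigl(\frac{\|\Phi\|^2}{\tau^2}+\|\Phi'\|^2\Bigr).$$
Summing over $h$ and using the assumption on $R$, we obtain from (\ref{Xi})
$$\Xi\le C\bigl(\|\Phi\|^2/\tau^2+\theta\|\Phi'\|^2\bigr).$$
With (\ref{main}) and Lemma 1 this proves (\ref{dual}), and hence (\ref{op}). We may assume $A\ge1$.

\emph{Step 3: a start with bounded density.} We claim that (\ref{N}) steps suffice from an initial density $\varphi_0\le e^{C\Lambda}$ with respect to $\lambda$. Since $P\succeq0$,
$$\|P^N\varphi_0-1\|\le e^{-N/\Trel}\|\varphi_0\| .$$
This proves the claim with $C_P\Lambda$ in place of the minimum.

For the other term we argue as in the spectral profile method \cite{GMT}. Let $\varphi$ be a probability density with $u=\|\varphi\|^2\ge16$. By Gross's hypercontractivity theorem \cite[Sec.~5.2]{BGL} and H\"older's inequality,
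$$\|e^{-C_{LS}L}\varphi\|^2\le\|\varphi\|_{L^{4/3}}^2\le u^{1/2}.$$
So the projection of $\varphi$ on the spectral subspace $L\le(\log u)/(8C_{LS})$ has squared norm at most $u^{3/4}\le u/2$. From (\ref{op}) and $P^2\preceq P$ we get
$$\|P\varphi\|^2\le u-\cE(\varphi)\le u\Bigl(1-\frac1{2A+16BC_{LS}/\log u}\Bigr).$$
Thus, if $\log u\le y$, then after $\lceil Ay+16BC_{LS}\rceil$ steps either $\log u\le y/2$ or $u<16$. Starting from $\varphi_0$, we reach $u<16$ within $C(A\Lambda+BC_{LS}\log\Lambda)$ steps. Another $C\,\Trel\log(1/\varepsilon)$ steps complete the claim.

\emph{Step 4: a start at a point.} Let $P_0$ be the kernel formed by paths without reflections, with the length density $p$ replaced by its minorant $p(a)1_{[a/2,a]}$. Then $P_1=P-P_0$ is a nonnegative kernel.

Each $x\in Q$ lies in an open ball of radius $r$ contained in $Q$. Let $e$ be a unit vector pointing from $x$ towards its center (any unit vector if $x$ is the center). If $(v,e)\ge1/(2\sqrt n)$, the segment of length $a$ from $x$ in direction $v$ stays in the ball. Such directions have probability at least $c$. By (\ref{p}),
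$$P_0(x,Q)\ge c\,a\,p(a)\ge c/A .$$
In polar coordinates, the density of $P_0(x,\cdot)$ with respect to $\lambda$ is at most $p(a)D^n/(a/2)^{n-1}$. After normalization it is at most $C(2D/a)^n\le e^{C\Lambda}$.

For $k=\lceil CA\log(2/\varepsilon)\rceil$ write
$$\delta_xP^N=\sum_{i=1}^k\delta_xP_1^{i-1}P_0P^{N-i}+\delta_xP_1^kP^{N-k}.$$
The last term has mass at most $\varepsilon/2$. Each measure $\delta_xP_1^{i-1}P_0$ has normalized density at most $e^{C\Lambda}$, and their masses add up to at most one. Step 3 with accuracy $\varepsilon/2$ finishes the proof. $\Box$

\section{Discussion}

\subsection{Choice of $\tau$, $R$ and $J$}

Below, $\widetilde O$ hides a fixed power of $\log(nD/r)$.

\begin{corollary}
Let $Q$ be $r$-regular, $m=\tau\sqrt n/r$ and $R=\lceil m(1+\log m)^{1/3}\rceil$. From any starting point, BW reaches accuracy $\varepsilon$ in total variation with the following number of BO calls, on every run:
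\begin{enumerate}
\item[(a)] $\widetilde O\bigl(n^{3/2}(1+C_{LS}/r^2)\log(1/\varepsilon)\bigr)$, if $\tau=r$ and $J=\lceil\log_2\sqrt n\,\rceil$;
\item[(b)] $\widetilde O\bigl(n^{5/3}(1+C_{LS}/r^2)\log(1/\varepsilon)\bigr)$, if $\tau=rn^{-1/6}$ and $J=0$.
\end{enumerate}
\end{corollary}

\textit{Proof.} Take $K=3n/r^2$. In case (a) we have $m=\sqrt n$, $\theta=1$, $A\le C\log n$ and $B\le Cr^{-2}n\log n$. In case (b) we have $m=\theta=n^{1/3}$, $A\le Cn^{1/3}$ and $B\le Cr^{-2}n^{4/3}$. Multiply (\ref{N}) by $R+1$. $\Box$

The number of steps in (\ref{N}) is valid for any larger $R$, in particular for the value $R=10n$ used in \cite{GP}. The role of $J$ is to offer short paths often enough at points from which long ones fail.

Longer paths pay off when the concavity is small. Suppose $KC_P\le C$, and take $\tau=\max\{a,\sqrt{nC_P}\}$, $J=\lceil\log_2m\rceil$ and $R$ as in Corollary 1. Theorem 3 gives $\Trel\le C(1+\log m)$. One relaxation time then costs at most
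\begin{equation}\label{mild}
Cm(1+\log m)^{4/3}\ \text{ BO calls},\qquad m=\max\{1,n\sqrt{C_P}/r\}.
\end{equation}

\subsection{Boundary oracle and comparison with HR}

Let $N_{BO}$ be the mean number of BO calls per step in equilibrium. Take $J=0$, $R=\infty$ and $\tau=r$ in an $r$-regular set. Then (\ref{flux}) and (\ref{trace}) give $N_{BO}\le1+\sqrt n$, and by Theorem 2
\begin{equation}\label{mean}
N_{BO}\Trel\le(1+\sqrt n)(5+13nC_P/r^2).
\end{equation}
So the single exponential law also attains the exponent $3/2$ if reflections are not limited and the cost is measured on average.

Each step of HR takes two BO calls, and its known relaxation bound for convex sets is $O(n^2C_P/r^2)$ \cite{KV}. The leading term of (\ref{mean}) is smaller by a factor $\sqrt n$, with regularity in place of convexity. Note that BW uses normals and HR does not. Our bounds count BO calls, and they should not be read as bounds on the membership queries counted in \cite{VW,LPST}.

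\subsection{Nonsmooth boundary points}

Theorem 1 allows arbitrary corners, and Theorem 2 allows corners as long as the concavity is finite. Theorem 3 needs the two balls and does not cover polytopes. We also leave open whether the exponent $5/3$ in Corollary 1(b) can be lowered.

\section{Test sets}

\subsection{Convex set, with or without holes}

For any convex $Q$, including a polytope, Theorem 2 determines the relaxation time of the unlimited walk up to an additive constant:
$$1\le\Trel-nC_P/\tau^2\le5 .$$
Its order agrees with the continuous-time result of \cite{EL}. If $Q$ is also $r$-regular, (\ref{mild}) applies to the walk with a finite limit.

Now remove from a convex set finitely many closed balls of radius $\varrho$. Assume the concentric closed balls of radius $2\varrho$ are disjoint and lie in the set. Near a center $o$ take
$$W=-\frac1\varrho\Bigl(2-\frac{|x-o|}\varrho\Bigr)_+\frac{x-o}{|x-o|},$$
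and take $W=0$ elsewhere. Then (\ref{W}) gives concavity at most $3/\varrho^2$, whatever the dimension and the number of holes.

\subsection{Toroid}

Let $Q$ be the $r$-neighborhood of the unit circle in the $(x_1,x_2)$-plane, $r\le1/2$. This is the nonconvex set simulated in \cite{GP}, and it is $r$-regular. Put $\varrho=\sqrt{x_1^2+x_2^2}$ and $W=-\nabla\log\varrho$. The principal curvatures are $1/r$ and $-(W,\nu)$, and the latter is the smallest. Since $\dv W=0$ and $|W|\le2$, criterion (\ref{W}) holds with $K=8$.

The toroid is the image of the product of a circle and a ball under a map whose Lipschitz constant and Jacobian lie in $[1/2,3/2]$. Hence $C_P\le C$. By (\ref{mild}), one relaxation time costs $\widetilde O(n/r)$ BO calls.

\subsection{Dumbbell}

The last set shows that Corollary 1(a) is optimal up to logarithms and that (\ref{mean}) is optimal up to a constant.

\begin{theorem}
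For $n\ge C$ and $1\le\Gamma\le e^{cn}$ there is a $\frac12$-regular set $Q\subset\mathbb{R}^n$ with $D\le4$ and $C_P\le C_{LS}\le C\Gamma$ that has the following property. Let $T$ be either $\Trel$ or the least $N$ with $\sup_xe_N(x)\le1/4$. For any fixed law of $\ell$ and any $R$,
$$N_{BO}\,T\ge\frac{c\,n^{3/2}\,\Gamma}{\sqrt{\log(n\Gamma)}} .$$
For $R=\infty$ the denominator can be omitted.
\end{theorem}

\textit{Proof.} \emph{The set.} Write $x=(z,y)\in\mathbb{R}\times\mathbb{R}^{n-1}$. For $0<\delta\le1/4$ put
$$\zeta=\sqrt{z^2+\delta^2},\quad U(z)=(\zeta-2\delta)^2,\quad\Psi=|y|^2+U(z)-1,\quad Q=\{\Psi<0\}.$$
The function $U$ is even, equals $\delta^2$ at $0$, vanishes at $z_0=\sqrt3\,\delta$, and reaches $1$ at some $z_1\le3/2$. Thus $Q$ is connected and $|x|<2$ on it. We have $U''=2-4\delta^3/\zeta^3\in[-2,2]$, and $U$ is convex on $[z_0,z_1]$. Since $U\le\zeta^2$, on the boundary
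\begin{equation}\label{grad}
\tfrac14|\nabla\Psi|^2=1-U+\tfrac14U'^2=1-U\delta^2/\zeta^2\in[1-\delta^2,1].
\end{equation}
At a boundary point $|\Psi(x+h)-(\nabla\Psi(x),h)|\le|h|^2$. This gives inner and outer balls of radius $|\nabla\Psi|/2\ge1/2$.

Put $w=\sqrt{1-U}$. The density of $z$ under $\lambda$ is $q=q(z_0)w^{n-1}$. Its support has length at most $3$, and $U\le(z-z_0)^2$, so $1/3\le q(z_0)\le C\sqrt n$. As $\delta\to0$, the value $q(0)$ tends to a limit that is at least $1/2$. For $\delta=1/4$ it is exponentially small in $n$. By continuity we can choose $\delta$ so that
$$q(0)=\frac1{\Gamma\sqrt n}.$$
The bound $q\le C\sqrt n\,e^{-(n-1)U/2}$ then implies
\begin{equation}\label{U}
U(0)\le\frac{C\log(n\Gamma)}n,\qquad\int Uq\,dz\le\frac{C\log n}n .
\end{equation}

\emph{The logarithmic Sobolev constant.} Let $G(t)=\int_t^{z_1}q\,dz$. The Bobkov--G\"otze criterion \cite{BG}, applied in the variable $\int dz/w$, states that
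$$\mathrm{Ent}_q\,\varphi^2\le C\mathcal B\int w^2\varphi'^2q\,dz,\qquad
\mathcal B=\sup_{0<t<z_1}G(t)\log\frac1{G(t)}\int_0^t\frac{dz}{w^2q}.$$
On $[0,z_0]$ we have $U(0)-U(z)=(\zeta-\delta)(3\delta-\zeta)\ge z^2/3$. So $q(z)\ge q(0)(1+(n-1)z^2/6)$ there, and $\int_0^{z_0}dz/(w^2q)\le C\Gamma$.

Let $t>z_0$. On $[z_0,z_1)$ the density $q$ is decreasing and log-concave. The part of $[z_0,t]$ where $U\le1/2$ contributes at most $3/q(t)$ to the integral. On the rest, convexity gives $U'\ge1/3$, so
$$(1/q)'=\frac{(n-1)U'}{2w^2q}\ge\frac1{w^2q}.$$
Hence $\int_{z_0}^tdz/(w^2q)\le4/q(t)$. By log-concavity $q/G$ is nondecreasing on $[z_0,z_1)$. Using $q(z_0)\ge1/3$, we get
$$\log\frac1{G(t)}\le\frac1{G(z_0)}+\int_{z_0}^t\frac qG\,dz\le5\,\frac{q(t)}{G(t)}.$$
Together these bounds give $\mathcal B\le C\Gamma$.

Under $\lambda$, the vector $u=y/w(z)$ is independent of $z$ and uniform in the unit ball. The ball has logarithmic Sobolev constant at most $C$, because its uniform law is a bounded perturbation of a Gaussian law restricted to a convex set \cite[Ch.~5]{BGL}. For $\tilde f(z,u)=f(z,w(z)u)$ we have $|\nabla_u\tilde f|\le|\nabla f|$ and, by (\ref{grad}),
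$$w^2(\partial_z\tilde f)^2\le(w^2+U'^2/4)|\nabla f|^2\le|\nabla f|^2 .$$
Tensorization of entropy yields $C_{LS}\le C\Gamma$.

\emph{Chords.} Write $v=(v_1,v_y)$. By rotational symmetry, the angular momentum $\sigma=\sqrt{|y|^2|v_y|^2-(y,v_y)^2}$ is constant along a trajectory. Since $Q$ lies in the cylinder $|y|<1$, every chord of the trajectory has length at most
$$\min\bigl\{4,\ 2\sqrt{1-\sigma^2}/\sigma\bigr\}\le\beta:=5\sqrt{1-\sigma^2}.$$
We have $1-\sigma^2\le1-|y|^2+v_1^2+(y,v_y)^2$. So the mean of $1-\sigma^2$ given $z$ is at most $U(z)+4/n$. Let $\E_0$ denote the mean given $z=0$. By (\ref{U}), for $\beta_0=C\sqrt{\log(n\Gamma)/n}$ we have
$$\E_0\beta^2\le\beta_0^2,\qquad\Pb(\beta\le\beta_0)\ge1/2 .$$
A step takes at least $\min\{\ell/\beta,R+1\}$ calls. Consequently
\begin{equation}\label{cost}
N_{BO}\ge\tfrac12\,\E\min\{\ell/\beta_0,\ R+1\}.
\end{equation}

\emph{The neck.} Let $\chi$ be the probability in equilibrium that a step changes the sign of $z$. The test function $\operatorname{sign}z$ gives $\Trel\ge1/(2\chi)$. A walk started uniformly in $\{z>0\}$ has density at most $2$ at all times, so it is in $\{z<0\}$ at time $N$ with probability at most $2N\chi$. In both cases $T\ge1/(8\chi)$.

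A step that changes the sign crosses the plane $z=0$ and has $\ell\le(R+1)\beta$. Count the crossings by the analogue of (\ref{flux}) for this plane, and use $\E_vv_1^2=1/n$. This gives
$$\chi\le q(0)\,\E\,\E_0\bigl[|v_1|\min\{\ell,(R+1)\beta\}\bigr]\le\frac1{n\Gamma}\,\E\min\{\ell,(R+1)\beta_0\}.$$
By (\ref{cost}), $\chi\le2\beta_0N_{BO}/(n\Gamma)$, which proves the first claim.

Finally let $R=\infty$. Since $n\Vol(Q)=\int_{\partial Q}(x,\nu)\,dS\le2\int_{\partial Q}dS$, formula (\ref{flux}) gives $N_{BO}\ge c\sqrt n\,\E\ell$. Together with $\chi\le\E\ell/(n\Gamma)$, this proves the second claim. $\Box$

\end{document}
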